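# How Small Must the Activity Price Be for Sparse Autoencoders to Recover Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer sparse autoencoder (SAE) that pays a price $\beta$ for each active latent is known to recover suitable signed features as $\beta\to0$, whether or not their strengths are dependent. That limit holds the source fixed. We ask whether one price can serve every number of features and every width $K$. Our sources have $r$ orthonormal signed factors, occurring independently at a fixed rate $p\le1/4$.

For independent exponential strengths, no such price exists. Once $\beta\le1$ is large compared with both $1/\log(K/r)$ and $r^{-\nu}$, for a fixed $\nu<1/2$, every near-optimal ReLU or JumpReLU SAE reconstructs accurately yet supplies contributions essentially no better than the zero vector. The logarithm and the exponent $1/2$ are sharp for whether the active decoders span the features present.

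Letting the strengths share one random scale reverses the outcome, although directions, occurrences, marginal laws and covariance are unchanged. One price then works for every $r$ and every width. Almost every feature receives its own latent, which reads its strength up to a gain and supplies its contribution outside a subspace of small relative dimension. Independent strengths have the same guarantee when $K/r$ is bounded.

## 1 Introduction

An SAE is useful for interpretation when its latents correspond to features of the data. JumpReLU SAEs pursue this by trading reconstruction error against the number of active latents (Rajamanoharan et al., 2024). The chosen trade-off affects which features are learned (Chanin & Garriga-Alonso, 2026).

Anonymous (2026) gives this objective a theoretical basis. That paper shows that dependence between co-occurring strengths can destroy recovery under an $L_1$ penalty. Its Theorem 3 then shows that a count penalty recovers individual features under independent and dependent strengths alike, at any width, as the price vanishes. The proof identifies each latent on inputs containing a single feature. With $r$ independently occurring factors, those inputs have probability exponentially small in $r$. It is therefore unclear whether the theorem describes large sources at a fixed price.

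We make three contributions.

- **Recovery uniform in dimension and width.** When Gaussian factors share a random scale that can be arbitrarily small, low reconstruction error and the correct mean count force approximate individual recovery. The same holds for independent exponential or Gaussian strengths at bounded expansion $K/r$ (Theorem 1).
- **The limit of any such guarantee under independence.** For those independent strengths, recovery of the active span changes from nearly perfect to nearly absent at a price of order $1/\log(K/r)$. At unrestricted width this price levels off at $r^{-1/2+o(1)}$ (Theorem 2).
- **A matched reversal.** Two sources with identical marginals and covariance give opposite outcomes at the same small price and the same linear width. Here the dependent source is the one that is recovered (Corollary 3).

## 2 What is held fixed, and what counts as recovery

### 2.1 Two laws for the strengths

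Let $w_1,\dots,w_r$ be an orthonormal basis of $\mathbb R^r$, fix $0<p\le1/4$, and draw

$$X=\sum_i x_iw_i,\qquad x_i=Z_iR_iG_i. \tag{1}$$

The occurrences $Z_i\sim\mathrm{Bernoulli}(p)$, the standard normals $G_i$ and the vector of scales $(R_i)$ are mutually independent. Write $S=\{i:Z_i=1\}$. Each of the $2r$ signed features $a=(i,\pm)$ has direction $w_a=\pm w_i$ and strength $\alpha_a=(w_a^\top X)_+$.

- In an **independent source**, either all $R_i=1$, or the $R_i^2$ are independent exponentials of mean two. The second choice gives unit exponential strengths.
- In a **shared-scale source**, all $R_i$ equal one positive atomless variable $R$, with $\mathbb ER^2<\infty$ and $\mathbb P(R<s)>0$ for every $s>0$.

Taking $R^2$ exponential of mean two gives the *matched pair*. Its members have the same directions, occurrence process, exponential marginal strengths and covariance $2pI$. For fixed $r$, both satisfy the count-recovery assumptions of Anonymous (2026, Appendix F.2).

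### 2.2 What the loss charges

An SAE has unit decoders $d_j$, free biases and untied encoders:

$$f(X)=b+\sum_jd_jg_j(X),\qquad g_j=(e_j^\top X+b_j)\,\mathbf 1\{e_j^\top X+b_j>\theta_j\}.$$

All results hold both for ReLU ($\theta_j=0$) and for JumpReLU ($\theta_j>0$). Let $A=\{j:g_j>0\}$ be the active set, and put

$$\mathcal E=\mathbb E\|X-f(X)\|^2,\qquad n=\mathbb E|A|,\qquad J_\beta=\tfrac12\mathcal E+\beta n.$$

For $2r\le K\le\infty$, let $C_{\beta,K}$ be the infimum of $J_\beta$ over finite widths at most $K$. The generating code gives $C_{\beta,K}\le\beta pr$. An SAE in this class is **$\delta$-optimal** if $J_\beta\le C_{\beta,K}+\delta\beta r$.

### 2.3 A weak and a strong test

Let $Q=Q(X)$ project onto the orthogonal complement of the active decoders. The **span error** is

$$\mathcal R_{\rm span}=\frac{\mathbb E\sum_ix_i^2\|Qw_i\|^2}{\mathbb E\|X\|^2}\in[0,1].$$

Any grouping, fractional assignment or reduction of the active latents produces vectors in their span. Thus $\mathcal R_{\rm span}$ is a lower bound for the normalized contribution and removal errors of Anonymous (2026).

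For the strong test, we say an SAE **$\varepsilon$-recovers** the source if there are a set $F$ of at least $(1-\varepsilon)2r$ signed features, distinct latents $\pi(a)$, gains $\gamma_a>0$ and a fixed subspace $V$ with $\dim V\le\varepsilon r$ such that:

1. **Occurrences.** $\mathbb E|A\triangle A^*|\le\varepsilon r$, where $A^*=\{\pi(a):a\in F,\ \alpha_a>0\}$.
2. **Strengths.** $\mathbb E(\gamma_ag_{\pi(a)}-\alpha_a)^2\le\varepsilon$ for every $a\in F$.
3. **Contributions.** $\mathbb E\|\Pi(d_{\pi(a)}g_{\pi(a)}-\alpha_aw_a)\|^2\le\varepsilon$ for every $a\in F$, where $\Pi$ projects onto $V^\perp$.

## 3 What decides recovery at a fixed price?

### 3.1 When one price is enough

**Theorem 1 (Recovery uniform in dimension).** *Fix either a shared-scale source with arbitrary finite widths, or an independent source with a bound on $K/r$. For every $\varepsilon>0$ there is $\delta\in(0,1/4]$, independent of $r$ and of the permitted width, such that every SAE with*

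$$\mathcal E\le\delta r,\qquad n\le(p+\delta)r \tag{2}$$

*$\varepsilon$-recovers the source and has $\mathcal R_{\rm span}\le\varepsilon$. This includes every $\delta$-optimal SAE at every price $0<\beta\le\delta$. If also $\sum_j\mathbb Eg_j\le(1+\delta)\sum_a\mathbb E\alpha_a$, one can take $V=\{0\}$ and all gains equal to one.*

The theorem assumes no bound on the weights and no conditioning of the decoder.

The proof first limits what rare gates can reveal about an input. Under a shared scale, a gate that is rare at one scale fires much more often at a larger scale, where the count charges for it. Accurate reconstruction must then come from the slopes of the active latents, so their decoders span the features present.

We then resample the occurrences while keeping the strengths. Each feature that disappears must take a latent with it. Among gates near the origin, only detectors of a single feature switch off often enough. Appendices B–D give the details.

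**Why the subspace is needed.** Put $v=r^{-1/2}\sum_iw_i$ and decode $(\pm x_i)_+$ along $\pm(w_i+v)$. Two further latents, with responses $(\pm\sum_ix_i)_+$, cancel the added term. This code is exact and has at most $|S|+1$ active latents, yet its feature decoders lie about $45^\circ$ from the features. Condition (2) therefore cannot force $V=\{0\}$.

### 3.2 When width defeats independent strengths

**Theorem 2 (The critical price).** *Fix an independent source. Consider a sequence of triples $(r,K,\beta)$ with $0<\beta\le1$, and any corresponding $o(1)$-optimal SAEs.*

*(a) If $\beta\min\{\log(K/r),\sqrt r\}\to0$, then $C_{\beta,K}\sim\beta pr$, $\ \mathbb E\big||A|-|S|\big|=o(r)$ and $\mathcal R_{\rm span}\to0$.*

*(b) If $\beta\min\{\log(K/r),r^\nu\}\to\infty$ for a fixed $\nu\in(0,1/2)$, then $C_{\beta,K}=o(\beta r)$, $\ \mathcal E=o(r)$, $\ n=o(r)$ and $\mathcal R_{\rm span}\to1$.*

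**The competing code.** Independence concentrates $\|X\|$. The SAE can then use random directions with high thresholds, each of which reveals a lot about the input when it fires. Averaging them reconstructs $X$ with far fewer latents than there are features present. Several threshold levels, combined with alternating signs, cancel the remaining fluctuation of the norm (Appendix E).

**Corollary 3 (A shared scale reverses recovery).** *For the matched pair and every $\varepsilon>0$ there is $\delta>0$ with the following property. Fix $0<\beta\le\delta$, and let $r$ and $K/r$ exceed a constant depending on $\beta,\varepsilon,p$. Every $\delta$-optimal SAE for the shared-scale source $\varepsilon$-recovers it and has $\mathcal R_{\rm span}\le\varepsilon$. Every $\delta$-optimal SAE for the independent source has $\mathcal R_{\rm span}\ge1-\varepsilon$.*

Table 1: **Does one price give $\varepsilon$-recovery for every $r$?**

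| Permitted widths | Independent strengths | Shared scale |
|---|---|---|
| $K/r$ bounded | Yes | Yes |
| $K/r\to\infty$, however slowly | No | Yes |
| Unrestricted | No; $\beta\le r^{-1/2+o(1)}$ is necessary | Yes |

## 4 Conclusion

The count penalty is indifferent to the joint law of strengths when its price vanishes on a fixed source. At a fixed small price, that law can decide between nearly complete recovery and nearly complete failure. On our sources, what protects a wide SAE is variation in the overall size of the input. For independent Gaussian factors, multiplying each input by a uniform random gain in $(0,1)$ moves the source from the failure of Theorem 2 to the guarantee of Theorem 1.

## A Scope and relation to prior work

**Scope.** The results concern population objectives, orthonormal signed factors and independent occurrences at a fixed rate. They do not cover training dynamics, superposition or TopK. The constant in Theorem 1 is not explicit. For independent strengths with $K/r\to\infty$, Theorem 2 locates the threshold for span recovery only. Whether individual recovery holds throughout regime (a) remains open.

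**Recovery guarantees.** The closest result is Theorem 3 of Anonymous (2026). We borrow that paper's Gaussian scale mixtures, its matched comparison, its use of weak occurrences, and its observation that an exhausted count budget excludes further activations. Our shared scale differs from its coupling, which makes paired strengths nearly equal. Other guarantees use square dictionaries (Spielman et al., 2012), extreme sparsity (Cui et al., 2026), a particular training procedure (Chen et al., 2026) or decoder conditioning (Nelson et al., 2026). With ideal per-input coding, unlimited width instead favors one atom per data ray (Dorrell, 2026).

**Techniques.** Averaging thresholded random measurements is familiar from one-bit sensing (Plan & Vershynin, 2013) and expand-and-sparsify codes (Dasgupta & Tosh, 2020). Shevchenko et al. (2023) and Kögler et al. (2024) study related compression by shallow autoencoders. Our alternating weights are Richardson extrapolation. Lemma C.3 is a dictatorship test in the sense of Boolean analysis (O'Donnell, 2014).

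**Notation.** Constants $c,C>0$ may depend on $p$, the scale law, $\nu$ and, in Theorem 1, the bound on $K/r$. Put $q=1-p$ and $y_i=R_iG_i$. Let $\varphi$ and $\bar\Phi$ be the normal density and upper tail, and $h$ the binary entropy. Let $P_S$ project onto the coordinates in $S$. Latent $j$ fires on $H_j=\{u_j^\top X>t_j\}$, where $u_j=e_j/\|e_j\|$. Constant gates have $t_j=\pm\infty$.

## B Accurate reconstruction constrains the Jacobian

For a matrix with singular values $s_k$, define the soft rank

$$\rho(M)=\sum_k\min(s_k^2,1)=\min_N\{\operatorname{rank}N+\|M-N\|_F^2\}.$$

The second form shows that $\rho$ does not increase under multiplication by contractions and is subadditive over blocks of columns. It also gives $\rho(tM)\le t^2\rho(M)$ for $t\ge1$, and

$$\rho(M+N)\le\rho(M)+\operatorname{rank}N,\qquad \rho(M+N)\le2\rho(M)+2\|N\|_F^2.$$

For a contraction, $\rho(M)=\|M\|_F^2$.

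We use two transport inequalities. A law at relative entropy $D$ from the standard Gaussian can be coupled to it with mean squared distance at most $2D$ (Talagrand, 1996). A law at relative entropy $D$ from the uniform law on $\{\pm1\}^r$ can be coupled to it with mean Hamming distance at most $\sqrt{rD/2}$ (Marton, 1986).

**Lemma B.1 (A low-entropy pattern cannot cancel noise).** *Let $N\in\mathbb R^r$ be independent of $Y$, let $A$ take finitely many values, and let $M,m$ be functions of $(Y,A)$. If $N$ is standard Gaussian, then*

$$\mathbb E\rho(M)\le2\,\mathbb E\|MN+m\|^2+4\,\mathrm H(A\mid Y).$$

*If $N$ has independent uniform signs, the same holds with last term $6\sqrt{r\,\mathrm H(A\mid Y)}$.*

*Proof.* The law of $N$ given $(Y,A)$ has mean relative entropy at most $\mathrm H(A\mid Y)$ from its unconditional law. The transport inequalities supply a copy $N'$ independent of $(Y,A)$, with $\mathbb E\|N-N'\|^2$ at most half the stated last term. Choose a contraction $U$ such that $UM$ has singular values $\min(s_k,1)$. Then

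$$\mathbb E\rho(M)\le\mathbb E\|U(MN'+m)\|^2\le2\mathbb E\|MN+m\|^2+2\mathbb E\|N-N'\|^2.\qquad\square$$

Write $X=\Lambda G$ with $\Lambda=\operatorname{diag}(Z_iR_i)$, and let $B=\sum_{j\in A}d_je_j^\top$ be the Jacobian. Define $z_j\in[-\infty,\infty]$ by $\mathbb P(H_j\mid\Lambda)=\bar\Phi(z_j)$. For $\sqrt r\le L\le\infty$, put

$$k(z)=\min\{L,1+z_+^2\},\qquad \Theta=\sum_j\mathbb E\big[\bar\Phi(z_j)k(z_j)\big].$$

This is the mean count with extra weight on rare gates. Terms with $z_j=\infty$ are zero.

**Lemma B.2 (Jacobian bound).** *For $0<\sigma\le1/2$,*

$$\mathbb E\rho\big((I-B)\Lambda\big)\le\frac{2\mathcal E}{\sigma^2}+C\big(\sigma\sqrt{n\Theta}+\sigma^2\Theta\big)+\frac{2r^2}{L^2}.$$

*Proof.* Write $G=\sigma'Y+\sigma N$, with $\sigma'=\sqrt{1-\sigma^2}$ and $Y,N$ independent standard Gaussians. The event $T=\{\|Y\|^2\le r+L\}$ fails with probability at most $2r/L^2$. Since $\rho\le r$, this accounts for the last term.

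We have $(X-f)/\sigma=(I-B)\Lambda N+m$, where $B$ and $m$ are functions of $(\Lambda,Y,A)$. Apply Lemma B.1, replacing the matrix, vector and pattern by zero off $T$. The entropy of $A$ is at most the sum over gates, so fix $\Lambda$ and one nonconstant gate $\{v^\top G>z\}$ with $\|v\|=1$.

Given $y=v^\top Y$, this gate fires with probability $\bar\Phi(\eta)$, where $\eta=(z-\sigma'y)/\sigma$. Mills' bounds give $h(\bar\Phi(\eta))\le C(1+|\eta|)\varphi(\eta)$. Also,

$$\mathbb P(T\mid y)\le\mathbb Ee^{(r+L-y^2-\chi^2_{r-1})/L}\le e^{3-y^2/L}\le\frac{C}{1+y^2/L}.$$

Substitute $y=\sigma'z+\sigma\xi$. Then $\eta=\sigma z-\sigma'\xi$ and $\varphi(\eta)\varphi(y)=\varphi(z)\varphi(\xi)$, while $1+z^2/L\le3(1+y^2/L)(1+\xi^2)$. Integrating over $\xi$ bounds the gate's entropy on $T$ by

$$\frac{C\sigma(1+\sigma|z|)\varphi(z)}{1+z^2/L}\le C\bar\Phi(z)\Big(\sigma\sqrt{k(z)}+\sigma^2k(z)\Big).$$

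The last step uses $\varphi(z)\le(1+z)\bar\Phi(z)$ for $z\ge0$, and $\bar\Phi(z)\ge1/2$ otherwise. Sum over gates and apply Cauchy–Schwarz. □

**From the Jacobian to the span.** Put $\Delta=\mathbb E\operatorname{tr}(QP_S)$. If $\mathbb E\rho((I-B)\Lambda)=o(r)$, then

$$\mathbb E\rho((I-B)P_S)=o(r),\quad \Delta=o(r),\quad \mathbb E(|S|-|A|)_+=o(r),\quad \mathcal R_{\rm span}\to0. \tag{3}$$

Indeed, rescaling columns bounds the first quantity by $\eta^{-2}o(r)+r\,\mathbb P(R_1<\eta)$ for each fixed $\eta\in(0,1)$. The second claim follows from $Q(I-B)=Q$, and the third from $\operatorname{rank}(I-Q)\le|A|$. The fourth follows from the second by truncating $x_i^2$, whose law is fixed and integrable.

## C Which gates can follow the occurrences?

This appendix concerns an independent source. A *resampling* $X'$ keeps every $y_i$ and redraws $Z_i$ for the indices in a set determined by $y$. It has the law of $X$. Primes denote quantities evaluated at $X'$.

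**Lemma C.1 (Bounded density).** *If $\|u\|=1$ and $|u_1|$ is its largest coordinate in modulus, then $u_1y_1+\sum_{i>1}u_ix_i$ has density at most $C$. Consequently there is $c_0>0$ with $\mathbb P(u^\top X>c_0)\ge p/3$ for all unit $u$.*

*Proof.* If $u_1^2\ge1/2$, use the bounded density of $y_1$. Otherwise $\tau^2=\sum_{i>1}u_i^2Z_iR_i^2$ has mean at least $p/2$ and variance at most $Cu_1^2$. Hence $\mathbb P(\tau^2<p/4)\le Cu_1^2$. Given $\tau$, the density is at most $C\min(1/\tau,1/|u_1|)$, and averaging proves the bound. For the consequence, condition on $Z_1=1$ and use symmetry. □

**Lemma C.2 (Departing features take latents with them).** *For every resampling,*

$$\mathbb E|A\setminus A'|\ge\mathbb E|S\setminus S'|-2\Delta-(n-pr).$$

*Proof.* Let $P=I-Q$. The decoders in $A\cap A'$ span a subspace of the range of $P'$. This subspace has codimension at most $|A\setminus A'|$ in the range of $P$. Therefore

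$$|S\setminus S'|-\operatorname{tr}(QP_S)\le\operatorname{tr}(PP_{S\setminus S'})\le|A\setminus A'|+\operatorname{tr}\big(P'(I-P_{S'})\big).$$

The last trace is at most $|A'|-|S'|+\operatorname{tr}(Q'P_{S'})$. Take expectations. □

**Lemma C.3 (Mixed gates stay on too often).** *Resample every occurrence. For $H=\{x:u^\top x>t\}$ with $\|u\|=1$, put*

$$\psi(H)=\mathbb P(X\in H,\,X'\in H)-p\,\mathbb P(X\in H).$$

*If $t<0$, then $\psi(H)\ge1/8$. If $0\le t\le\eta$ with $\eta$ small, and $w_a$ is a signed axis nearest to $u$, then*

$$\psi(H)\ge c\,\chi(H)^2-C\sqrt\eta,\qquad \chi(H)=\mathbb P(H\triangle\{\alpha_a>0\})+\|u-w_a\|.$$

*Proof.* Write $P=\mathbb P(X\in H)$. Given $y$, the two inputs are independent, so they both lie in $H$ with probability $\mathbb E[\mathbb P(H\mid y)^2]$. If $t<0$, then $P\ge1/2$ and $\psi\ge P(P-p)\ge1/8$.

Otherwise, by symmetry, take $w_a=w_1$. Put $T=\sum_{i>1}u_ix_i$ and

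$$\pi_0=\mathbb P(T>t),\qquad \pi_\pm=\mathbb P(T\pm u_1|y_1|>t).$$

Then $\pi_-\le\pi_0$. Lemma C.1 and symmetry give $\pi_++\pi_-=1-O(\eta)$. Hence $P=q\pi_0+p/2-O(\eta)$ and $\mathbb P(H\triangle\{x_1>0\})\le\pi_0+O(\eta)$. Conditioning only on the sign of $y_1$ and using Jensen's inequality,

$$\psi\ge P^2+\tfrac14p^2(\pi_+-\pi_-)^2-pP\ge q^2\pi_0^2-p^2\pi_--O(\eta).$$

If $1-u_1^2\le\eta$, then $\pi_-\le C\,\mathbb E|T|\le C\sqrt\eta$ and $\|u-w_1\|\le2\sqrt\eta$, which proves the claim.

If $1-u_1^2>\eta$, apply Lemma C.1 to $T/\sqrt{1-u_1^2}$, conditioned on the presence of its largest coordinate. This gives $\pi_0\ge p/2-C\sqrt\eta$, and so $p^2\pi_-\le2p\pi_0^2+C\sqrt\eta$. Since $q^2-2p\ge1/16$ for $p\le1/4$, we obtain $\psi\ge c-C\sqrt\eta$. This suffices because $\chi\le3$. □

**Lemma C.4 (Only low thresholds notice weak occurrences).** *Let $0<\omega\le1/4$ and $\mu=\mathbb P(|y_1|\le\omega)\asymp\omega$. Resample the occurrences with $|y_i|\le\omega$. For every $H$ as above,*

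$$\mathbb P(X\in H,\,X'\notin H)\le\mu q\,\mathbb P(X\in H)\,\mathbf 1\{|t|\le\sqrt\omega\}+C\omega^{1.1}.$$

*Proof.* By exchangeability, the left side is half the probability that the inputs disagree about $H$. Order $|u_1|\ge|u_2|\ge\cdots$ and put $T_i=\sum_{l>i}u_lx_l$. Let $i$ be the first index with $(x_i,x_i')\ne(0,0)$. The earlier coordinates all vanish with probability at most $q^{i-1}$. Indices with $u_i=0$ cause no disagreement.

*Both inputs contain factor $i$.* Disagreement requires $t$ to separate $u_iy_i+T_i$ from $u_iy_i+T_i'$. To bound this probability, normalize $\sum_{l\ge i}u_l^2=1$. Then $\mathbb E(T_i-T_i')^2\le C\omega^3$.

- If $|u_i|\ge\omega^{1/4}$, the bounded density of $y_i$ gives probability at most $C\omega^{5/4}$.
- Otherwise $\mathbb E(T_i-T_i')^4\le C(u_i^2\omega^5+\omega^6)\le C\omega^{5.5}$. Lemma C.1 and Markov's inequality give probability at most $Cd+C\omega^{5.5}/d^4$. Take $d=\omega^{1.1}$.

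*Exactly one input contains factor $i$.* This has probability $2\mu pq$. Summing both cases against $q^{i-1}$ already shows that every halfspace has disagreement probability $O(\omega)$. In particular, $t$ separates $T_i$ from $T_i'$ with probability $O(\omega)$.

At most one sign of the weak coordinate can move $T_i$ across $t$. The conditional disagreement probability in the second case is therefore at most $\vartheta_i/2+O(\omega)$, where $\vartheta_i=\mathbb P(|T_i-t|\le\omega|u_i|)$. Thus

$$\mathbb P(X\in H,\,X'\notin H)\le\mu q\sum_ipq^{i-1}\frac{\vartheta_i}2+C\omega^{1.1}.$$

The variable $T_i$ is a mixture of centered Gaussians, so its density at $x\ne0$ is at most $1/|x|$. If $|t|>\sqrt\omega|u_i|$, this gives $\vartheta_i\le4\sqrt\omega$. Otherwise $|t|\le\sqrt\omega$, and

$$\mathbb P(u_iy_i+T_i>t)\ge\tfrac12-C\sqrt\omega\ge\tfrac12\vartheta_i-C\sqrt\omega.$$

Finally, $\sum_ipq^{i-1}\mathbb P(u_iy_i+T_i>t)\le\mathbb P(X\in H)$. □

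## D Proof of Theorem 1

A $\delta$-optimal SAE has $J_\beta\le(p+\delta)\beta r$, which implies (2) when $\beta\le\delta\le1/4$.

If the theorem failed, there would be a sequence of counterexamples with $\delta\to0$ and arbitrary $r$. We show that the conclusions hold along a subsequence. For a shared-scale source, *at scale $s$* means conditionally on $R=s$, so that $X/s$ is an independent source. An independent source has the single scale $s=1$.

**Step 1: almost every scale uses exactly its share of the count.** Call a scale *tight* if, at that scale, (3) holds and the mean count is $pr+o(r)$. Use $L=\infty$ throughout.

For an independent source, $\Theta\le CK\le Cr$. Lemma B.2, with $\sigma\to0$ slowly, shows that its scale is tight.

For a shared scale, almost every $s$ admits $\lambda>1$ with $\mathbb P(R\ge\lambda s)>0$, because $R$ is atomless. For all $\lambda'\ge\lambda$ we have $\bar\Phi(z)(1+z_+^2)\le C_\lambda\bar\Phi(z/\lambda')$. Multiplying the scale by $\lambda'$ divides $z_j$ by $\lambda'$, so

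$$\mathbb E\big[\bar\Phi(z_j)k(z_j)\mid R=s\big]\le\frac{C_\lambda\,\mathbb P(H_j)}{\mathbb P(R\ge\lambda s)}. \tag{4}$$

The conditional quantities therefore satisfy $n(s)\le\Theta(s)=O_s(r)$. If $s_0$ is a median of $R$, the constant in (4) is uniform over $s\le s_0/2$.

Along a subsequence, $\mathcal E(s)=o(r)$ for almost every $s$. Lemma B.2 gives (3) at those scales, and hence $n(s)\ge pr-o(r)$. Dominated convergence gives (3) unconditionally. Together with $n\le pr+o(r)$, it also gives $\mathbb E|n(R)/r-p|\to0$. Along a further subsequence, almost every scale is tight.

**Step 2: at some scale, high thresholds are negligible.** Fix a small $\eta>0$. For every late term of the sequence we find a tight scale $s$, from a fixed finite list, at which

$$\sum_{j:\,t_j>\eta s}\mathbb P(H_j\mid s)\le C\eta r. \tag{5}$$

For an independent source, take $\omega=\eta^{10}$. Lemmas C.2 and C.4 give

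$$\mu pqr-o(r)\le\mu q\sum_{|t_j|\le\sqrt\omega}\mathbb P(H_j)+CK\omega^{1.1}.$$

Divide by $\mu q$ and compare with $n=pr+o(r)$ to obtain (5).

For a shared scale, each gate with $t_j\le c_0s_0$ has probability at least $p/6$ by Lemma C.1. There are thus at most $Cr$ of them. Choose $\lceil1/\eta\rceil$ tight scales $s\le s_0/2$, with $\mathbb P(R<s)\le\eta$, whose intervals $(\eta s,s/\eta]$ are disjoint subsets of $(0,c_0s_0]$. One interval contains at most $C\eta r$ thresholds. At its scale, gates with $t_j>s/\eta$ have $z_j\ge1/\eta$, so their total probability is at most $\eta^2\Theta(s)\le C\eta^2r$. This proves (5).

**Step 3: match gates to features.** Work at this scale and resample all occurrences. Since $\mathbb E|S\setminus S'|=pqr$, Lemma C.2 gives

$$\sum_j\psi(H_j)=q\,n(s)-\mathbb E|A\setminus A'|\le o(r).$$

The gates in (5) contribute at least $-C\eta r$. At most $Cr$ gates remain, since each has probability at least $p/3$. By Lemma C.3, at most $C\sqrt\eta\,r$ of them have $t_j<0$, and the others satisfy $\sum_j\chi(H_j)^2\le C\sqrt\eta\,r$.

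Put $\eta'=\eta^{1/6}$. Keep the gates with $0\le t_j\le\eta s$ and $\chi(H_j)\le\eta'$, and label each by its nearest signed axis. All other gates have total probability at most $C\eta'r$.

Let $F$ be the set of labels used. Now resample $Z_i$ exactly when $(i,\operatorname{sign}y_i)\notin F$. No event $\{\alpha_a>0\}$ with $a\in F$ changes, so $\mathbb E|A\setminus A'|\le C\eta'r$. On the other hand, $\mathbb E|S\setminus S'|=pq(2r-|F|)/2$. Lemma C.2 gives $|F|\ge2r-C\eta'r$.

Choose a kept latent $\pi(a)$ for each $a\in F$. Its threshold is nonnegative, so increasing the scale cannot switch it off. Unconditionally, then, $\mathbb P(\alpha_a>0,\ \pi(a)\notin A)\le\eta'+\eta$, and

$$\mathbb E|A\triangle A^*|=n-\tfrac p2|F|+2\,\mathbb E|A^*\setminus A|\le C\eta'r.$$

Let $\eta\to0$ slowly along the sequence. Indexing matched latents by $a$, we obtain

$$|F|=2r-o(r),\qquad \mathbb E|A\triangle A^*|=o(r),\qquad \max_{a\in F}\big(\|u_a-w_a\|+|t_a|\big)=o(1). \tag{6}$$

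These statements survive the removal of $o(r)$ further features. We may therefore assume that $F$ contains both signs of each of its factors.

**Step 4: identify the decoders.** Put $c_a=\|e_a\|d_a$, and let $D$ have columns $D_a=c_a-w_a$ for $a\in F$. Let $D_X,W_X,U_X$ collect the vectors $D_a,w_a,u_a$ over those $a\in F$ that are present in $X$. By (6), $U_X^\top W_X=I+\Xi$ with $\|\Xi\|_F^2=o(r)$ uniformly.

The matrix $B^*=(W_X+D_X)U_X^\top$ differs from $B$ by rank at most $|A\triangle A^*|$, and

$$D_X(I+\Xi)=-(I-B^*)W_X-W_X\Xi.$$

By (3) and (6), the right side has expected soft rank $o(r)$. Deleting the singular values of $\Xi$ above $1/2$ changes it by rank $o(r)$ and leaves $I+\Xi$ with an inverse of norm at most two. Hence $\mathbb E\rho(D_X)=o(r)$.

Draw $m$ independent inputs. Each column of $D$ is missed by all of them with probability $(1-p/2)^m$, so

$$\rho(D)\le m\,\mathbb E\rho(D_X)+2r(1-p/2)^m.$$

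Thus $\rho(D)=o(r)$. Let $V$ be spanned by the left singular vectors of $D$ whose singular values exceed one. Then

$$\dim V+\|\Pi D\|_F^2=o(r),\qquad \|\Pi D\|_{\rm op}\le1. \tag{7}$$

**Step 5: remove the jumps.** Put $\kappa_a=\theta_a/\|e_a\|$, so that

$$g_a/\|e_a\|=(u_a^\top X-t_a)_++\kappa_a\mathbf 1_{H_a}. \tag{8}$$

We show that $\kappa_a=o(1)$ outside $o(r)$ features. In the shared-scale case, condition this step on $R\le s_0/2$, an event of fixed positive probability. Let $A^\circ=A\triangle A^*$, and let $Y$ record all source variables except the signs $N_i=\operatorname{sign}G_i$.

First, $\mathrm H(A^\circ\mid Y)=o(r)$. For any fixed set of $O(r)$ latents, this follows from $\mathbb E|A^\circ|=o(r)$ and concavity of $h$. That covers the independent case and all matched latents. The unmatched latents of a shared-scale source have total probability $o(r)$. For them, use $h(\bar\Phi(z))\le C\bar\Phi(z)k(z)$ and (4).

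Let $Q^\circ$ project onto the orthogonal complement of $V+\operatorname{span}\{d_j:j\in A^\circ\}$. Then

$$Q^\circ(f-b)=Q^\circ\sum_{a\in F:\,\alpha_a>0}c_a(u_a^\top X-t_a+\kappa_a).$$

By (7), the matrix with columns $\Pi c_a$ has norm at most $1+\sqrt2$. By (6), replacing $u_a^\top X-t_a$ with $\alpha_a$ therefore changes this vector by $o(r)$ in mean square. It follows that

$$\mathbb E\Big\|Q^\circ\Big(X-b-\sum_{a\in F:\,\alpha_a>0}c_a(\alpha_a+\kappa_a)\Big)\Big\|^2=o(r).$$

Given $Y$, the inner vector has the form $MN+m$. The sign case of Lemma B.1 gives $\mathbb E\rho(Q^\circ M)=o(r)$. For a matched factor $i\in S$, put $\bar\kappa_i=(\kappa_{i+}+\kappa_{i-})/2$. Its column in $M$ is

$$-\bar\kappa_iw_i-\tfrac12(|x_i|+\kappa_{i+})D_{i+}+\tfrac12(|x_i|+\kappa_{i-})D_{i-}.$$

Fix $\eta\in(0,1)$. Let $\mathcal I$ contain the matched factors with $\bar\kappa_i\ge\eta$ and $0<|x_i|\le1$. Keep those columns of $Q^\circ M$ and multiply each by $-\eta/\bar\kappa_i$, which is a contraction. By (7), the results differ from $\eta Q^\circ w_i$ by $o(r)$ in total squared norm. Consequently

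$$\eta^2\big(|\mathcal I|-\dim V-|A^\circ|\big)\le2\rho(Q^\circ M)+o(r).$$

Since $\mathbb P(0<|x_i|\le1)\ge c$, taking expectations shows that only $o(r)$ factors have $\bar\kappa_i\ge\eta$. Let $\eta\to0$ slowly and discard them.

**Step 6: conclude.** With $\gamma_a=1/\|e_a\|$, equations (6) and (8) give $\gamma_ag_a-\alpha_a\to0$ in $L^2$, uniformly over $F$. By (7), after discarding $o(r)$ features, both $\|\Pi D_a\|$ and $\|(I-\Pi)w_a\|$ are uniformly $o(1)$. The identity

$$d_ag_a-\alpha_aw_a=D_a\gamma_ag_a+w_a(\gamma_ag_a-\alpha_a)$$

now gives contribution recovery after applying $\Pi$. The span bound is in (3).

For the final assertion, note that $\Pi c_a=w_a+o(1)$, so $\|c_a\|\ge1-o(1)$. Also $\mathbb Eg_a=\|c_a\|(\mathbb E\alpha_a+o(1))$. The activation bound forces $\sum_F\|c_a\|\le2r+o(r)$, and hence $\|c_a\|=1+o(1)$ outside $o(r)$ features. For those that remain, $c_a=w_a+o(1)$ and $\gamma_a=1+o(1)$. □

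## E Proof of Theorem 2 and Corollary 3

### E.1 Below the critical price

Put $\ell=\min\{\log(K/r),\sqrt r\}$. Near-optimality gives $n\le pr+o(r)$ and $\mathcal E\le C\beta r$. Choose $\lambda\to\infty$ with $\lambda\beta\ell\to0$, and take $L=\lambda\sqrt r$.

Since $1+z_+^2\le2\log(e/\bar\Phi(z))$, Jensen's inequality gives

$$\Theta\le\min\{nL,\ 2n\log(eK/n)\}\le C\lambda\ell r.$$

With $\sigma^2=\sqrt{\beta/(\lambda\ell)}$, every term in Lemma B.2 is $o(r)$, so (3) holds. Its bound on undercounts, together with $n\le pr+o(r)$, proves all of (a). □

### E.2 Above the critical price

Fix an integer $m\ge1/(1-2\nu)$, and set

$$\tau=\frac{\min\{\log(K/r),r^\nu\}}{4m},\qquad n_0=\frac r{\sqrt{\beta\tau}}.$$

Then $\tau\to\infty$ and $1\le n_0=o(r)$. Put $v=\mathbb Ex_1^2$, $Y=X/\sqrt{vr}$, $s=\|Y\|$ and $\xi=1-s^{-2}$.

**The norm concentrates.** Let $\zeta=\sqrt r\min\{1,|s^2-1|\}$. We claim that $\mathbb Ee^{c\zeta}\le C$. For $\bar x_i=\min(x_i^2,r)$ and $\theta=\pm1/(4\sqrt r)$, we have $|\theta|\bar x_i\le|x_i|/4$. Taylor's formula gives $\mathbb Ee^{\theta(\bar x_i-\mathbb E\bar x_i)}\le1+C/r$, so the product over $i$ is bounded. Truncation shifts the mean of the sum by $O(1)$ and changes some coordinate with probability at most $Cre^{-\sqrt r/2}$. Since $\zeta\le\sqrt r$, the claim follows.

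Treating $s^2<1/2$ separately gives

$$\xi_+\le\frac{\zeta}{\sqrt r},\qquad |1-e^{\tau\xi}|\le\frac{2\tau\zeta}{\sqrt r}\,e^{2\tau\zeta/\sqrt r}.$$

Put $\Gamma=2(1+s)e^{m\tau\xi_+}$. Because $\tau\le r^\nu$, for large $r$ we have

$$\mathbb E\Gamma\le C,\qquad \mathbb E|1-e^{\tau\xi}|^{2m}\le C/r,\qquad \mathbb E(s-1)^2\le C/r. \tag{9}$$

**The code.** For $1\le k\le m$, put

$$t_k=\sqrt{2k\tau},\qquad K_k=\lceil n_0/\bar\Phi(t_k)\rceil,\qquad a_k=(-1)^{k+1}\tbinom mk.$$

Draw independent standard Gaussian vectors $u_{kj}\in\mathbb R^r$, and reconstruct $X$ as $\sqrt{vr}\,\widehat Y$, where

$$\widehat Y=\sum_{k=1}^m\frac{a_k}{K_k\varphi(t_k)}\sum_{j=1}^{K_k}u_{kj}\,\mathbf 1\{u_{kj}^\top Y>t_k\}.$$

At $Y=0$ there is no error and no activity. Otherwise $\mathbb E_u[u\mathbf 1\{u^\top Y>t\}]=\varphi(t/s)Y/s$, and $\varphi(t_k/s)/\varphi(t_k)=e^{k\tau\xi}$. The binomial theorem gives

$$\mathbb E_u\widehat Y=\frac Ys\Big(1-(1-e^{\tau\xi})^m\Big).$$

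By (9), the mean squared bias is $O(1/r)$.

Let $z=\min(t_k,t_k/s)$. Mills' bounds give $\bar\Phi(z)\le\Gamma\bar\Phi(t_k)$, so the expected count given $Y$ is at most $2mn_0\Gamma$. They also give

$$\mathbb E_u\big[\|u\|^2\mathbf 1\{u^\top Y>t_k\}\big]\le r\bar\Phi(z)+z\varphi(z)\le Cr\Gamma\bar\Phi(t_k).$$

Since $\bar\Phi(t_k)\le\varphi(t_k)/t_k$, the total variance of $\widehat Y$ given $Y$ is at most $Cr\Gamma/(n_0\tau)$. Averaging over $Y$ shows that some draw of the vectors has objective at most

$$C\Big(\frac{r^2}{n_0\tau}+\beta n_0+1\Big)=C\beta r\Big(\frac2{\sqrt{\beta\tau}}+\frac1{\beta r}\Big)=o(\beta r).$$

**Realizing the steps.** Absorb signs into unit decoders, and consider a step $\theta\mathbf 1\{z>0\}$ with $z$ affine and $\theta>0$. It is the $L^2$ limit, as $\epsilon\downarrow0$, of JumpReLU responses with score $\theta+\epsilon z$ and threshold $\theta$. It is also the limit of $\theta[(z/\epsilon)_+-(z/\epsilon-1)_+]$, which uses two ReLU latents and at most doubles the count. In both cases the width is at most

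$$2\sum_kK_k\le Cn_0e^{2m\tau}\le Cn_0\sqrt{K/r}\le K.$$

Hence $C_{\beta,K}=o(\beta r)$.

**Every near-optimum fails.** An $o(1)$-optimal SAE now has $\mathcal E=o(r)$ and $n=o(r)$. Since $\sum_i\|(I-Q)w_i\|^4\le|A|$, Cauchy–Schwarz gives

$$1-\mathcal R_{\rm span}\le\frac{(r\,\mathbb Ex_1^4)^{1/2}\,n^{1/2}}{vr}\le C\sqrt{n/r}. \tag{10}$$

This proves (b). □

### E.3 The matched reversal

Theorem 1 gives the shared-scale half of Corollary 3. For the independent source, a $\delta$-optimal SAE has $n/r\le\delta+C_{\beta,K}/(\beta r)$. At fixed $\beta$, Theorem 2(b) makes the last term at most $\delta$ once $r$ and $K/r$ are large. For small enough $\delta$, inequality (10) gives $\mathcal R_{\rm span}\ge1-\varepsilon$. □
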